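# Can Backward Elimination Undo Forward Selection? A Logit–Probit Dichotomy for Stepwise Regression with High Dimensional Predictors

Claude

*Autonomous unpublished manuscript*

**Abstract:** Stepwise regression is often run with a lenient forward stage, in the expectation that a strict backward stage will discard the resulting false positives. We show that for a binary outcome this expectation is right for the logit link and wrong for the probit link. With $p=n^{\kappa+o(1)}$ independent Gaussian predictors and an extended BIC parameter below $1-3/(2\kappa)$, the forward stage recruits of order $n/\log n$ noise variables under either link. Under the logit link, a backward penalty that is a large constant multiple of BIC removes all of them. Under the probit link, even $n^{1-\delta}$ times the BIC penalty removes only a vanishing fraction. The logit path stalls at a deviance of order $n$ because its residuals are bounded. The probit path reaches complete separation, and a gap in the attainable deviances prevents its return. We also find the sharp cap on model size that avoids this failure.

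**Keywords:** backward elimination; complete separation; extended BIC; link function; stepwise regression

## 1. Introduction

Risk models for binary outcomes are often built from many more candidate predictors than subjects, and forward selection followed by backward elimination is a convenient way to build them. For linear models, such procedures were analyzed in [1–3]. Pijyan, Zheng, Hong and Li [4] extended the approach to generalized linear models. Their procedure, STEPWISE, has a forward penalty parameter $\eta_1$ and a backward penalty parameter $\eta_2$. On numerical grounds they recommend a small $\eta_1$ and a large $\eta_2$, and their cancer study uses $\eta_1=0$. This raises a question: *can a large $\eta_2$ always make up for a small $\eta_1$?*

Existing theory does not answer it, for two reasons. First, consistency of the extended BIC (EBIC) is proved for penalties large enough to keep noise out, namely $\eta_1>1-1/(2\kappa)$ when $p=n^{\kappa}$ [5–7]. Second, the analyses are confined to small models or bounded linear predictors. The model size $k$ satisfies $k\log p=o(n^{1/3})$ in [4], $k\log p=o(n^{1/7})$ in the theory of spurious fit of Fan and Zhou [8], and $k\log p=o(n^{2/3})$ in the uniform logistic bounds of [9]. The recent stagewise theory in [10] assumes that the pseudo-true linear predictors stay in a compact interval. Where both links are covered [6,10], they obey the same theorems. A lenient forward stage, however, runs until $k\log p$ is of order $n$.

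At that scale the data may become separable [11]. Separation by prespecified predictors is well understood [12,13], and separation by the best subset was studied by the replica method in [14]. These works do not follow the likelihood path of STEPWISE.

We answer the question for independent Gaussian predictors, with no cap on the number of steps. The answer is yes for the logit link and no for the probit link. The contrast holds even on a single data set in which the outcome is independent of the predictors, so that both models are correctly specified.

## 2. Method

Let $(\mathbf X_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(\mathbf X,Y)$, where $\mathbf X=(1,X_1,\dots,X_p)^{\mathrm T}$, $Y\in\{0,1\}$ and
$$P(Y=1\mid \mathbf X)=\mu(\mathbf X^{\mathrm T}\boldsymbol\beta_*).$$
Here $\mu(t)=1/(1+e^{-t})$ (logit) or $\mu=\Phi$ (probit). The true model is $\mathcal M=\{0\}\cup\{j:\beta_{*j}\ne0\}$. A set $F_0\ni0$ of prespecified variables is retained throughout, and a *model* is an index set containing $F_0$. Variables outside $\mathcal M_0=F_0\cup\mathcal M$ are called *noise variables*.

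Put $\rho=-\log\mu$ and $f(z)=\sum_i\rho(z_i)$ for $z\in\mathbb R^n$. Let $x_j=((2Y_i-1)X_{ij})_{i\le n}$ be the signed $j$th column, and let $V_S=\operatorname{span}\{x_j:j\in S\}$. Half the deviance of model $S$ is
$$f_S=\inf_{z\in V_S}f(z).$$
We call $S$ *separable* if $V_S$ contains a vector with all entries positive, in which case $f_S=0$. The two stages of [4] take the following form.

**Forward stage:** Starting from $F_0$, add the variable that lowers $f_S$ the most, provided that the decrease is at least
$$\lambda_1=\tfrac12\log n+\eta_1\log p .$$
This gives $F_0\subset F_1\subset\dots\subset F_{k^*}$, where $k^*$ is the stopping step.

**Backward stage:** Starting from $F_{k^*}$, delete the variable outside $F_0$ whose removal raises $f_S$ the least, provided that the increase is at most
$$\lambda_2=\tfrac12\eta_2\log n .$$
The model at which this stops is $\hat{\mathcal M}$.

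Ties may be broken arbitrarily. Since $f_{F_0}\le n\log2$, for large $n$ every model examined has at most $q=\lfloor 2n/\log n\rfloor$ elements.

## 3. Theoretical Properties

We write w.h.p. for "with probability tending to one" and impose the following conditions.

1. $X_1,\dots,X_p$ are independent standard normal variables.
2. $\log p/\log n\to\kappa\in(1,\infty)$.
3. $F_0$, $\mathcal M$, the coefficients $\beta_{*j}$ for $j\in\mathcal M$, and $\eta_1\ge0$ do not depend on $n$.

Condition (1) rules out collinearity as a cause of failure. It differs from the bounded design of [4]. Condition (2) is the regime in which the two penalties are of the same order for fixed $\eta_1,\eta_2>0$. Condition (3) allows pure noise, $\mathcal M=\{0\}$.

Let $h=E[-\log P(Y\mid\mathbf X)]\in(0,\log2]$ be the conditional entropy of the outcome, and define
$$L=\log(p/n),\qquad k_c=\frac{nh}{L},\qquad \eta_c=1-\frac3{2\kappa}.$$
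Thus $\lim\lambda_1/L<1$ exactly when $\eta_1<\eta_c$.

Theorem 1 shows that backward elimination can clean up any model whose deviance is still of order $n$, however that model was chosen.

**Theorem 1.** *Suppose Conditions (1)–(3) hold, with either link. For every $\varepsilon>0$ there is a constant $\bar\eta$, depending only on $\varepsilon$ and $\kappa$, for which the following holds w.h.p. For all $\eta_2\ge\bar\eta$ and all models $S$ with $|S|\le q$ and $f_S\ge\varepsilon n$, the backward stage started at $S$ deletes every noise variable.*

It remains to locate the end of the forward stage. For the logit link, the stage may overfit heavily, but it always stops within reach of Theorem 1.

**Theorem 2.** *Under the same conditions with the logit link, there is $\varepsilon>0$, depending only on $\kappa$ and $\boldsymbol\beta_*$, such that $f_{F_{k^*}}\ge\varepsilon n$ w.h.p. If $\eta_1<\eta_c$, then also $k^*\ge cn/\log n$ w.h.p. for some $c>0$.*

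The proof shows that each recruited column is essentially a fresh Gaussian vector plus a push along the current residual. Logistic residuals are at most one, which limits the push that any one observation can receive. A fixed fraction of the observations is therefore carried too far to the wrong side to be brought back.

For the probit link, we first show that a whole range of deviances is unattainable.

**Theorem 3.** *Under the same conditions with the probit link and $\kappa>3/2$, fix $\delta\in(0,1)$. W.h.p., every model $S$ with $|S|\le\{1+\delta/(4\kappa)\}k_c$ satisfies*
$$f_S=0\quad\text{or}\quad f_S>n^{1-\delta}.$$

The bound on $|S|$ leaves little room, since no model much smaller than $k_c$ is separable (Lemma A2). The next theorem shows that the probit path stays within this bound.

**Theorem 4.** *Under the same conditions with the probit link, if $\eta_1<\eta_c$, then w.h.p. $F_{k^*}$ is separable and $k^*=(1+o(1))k_c$. If $\eta_1>\eta_c$, then w.h.p. $k^*=o(k_c)$ and $f_{F_{k^*}}=nh+o(n)$.*

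Behind Theorem 4 is an exact identity: at any probit maximum likelihood fit, the sum of squared generalized residuals equals the sum of the observed information weights. This algebra is familiar from the information matrix test [15]. Here it guarantees a gain of about $L$ at every step, however overfitted the model is. The linear model has two related phenomena: the explosion of the selected dimension below a minimal penalty [16], and the attainment of the rate–distortion bound by a greedy encoder [17].

Combining these results answers our question.

**Theorem 5.** *Suppose Conditions (1)–(3) hold.*

*(i) Take the logit link with any $\eta_1\ge0$, or the probit link with $\eta_1>\eta_c$. There is a constant $\bar\eta$, depending only on $\kappa$ and $\boldsymbol\beta_*$, such that w.h.p. $\hat{\mathcal M}$ contains no noise variable for any $\eta_2\ge\bar\eta$. In particular, if $\mathcal M\subseteq F_0$, then $\hat{\mathcal M}=F_0$.*

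*(ii) Take the probit link with $\eta_1<\eta_c$, and fix $\delta\in(0,1)$. W.h.p., for all $0\le\eta_2\le n^{1-\delta}$, the model $\hat{\mathcal M}$ is separable and contains $(1+o(1))k_c$ noise variables. Each of them has a likelihood ratio statistic larger than $n^{1-\delta}$.*

The range of $\eta_2$ in (ii) is optimal up to $\delta$, because $\eta_2=n$ deletes every variable outside $F_0$, including the true ones.

The failure has a simple remedy. If the forward stage is capped at $(1-\gamma)k_c$ steps for a fixed $\gamma\in(0,1)$, then Lemma A2 and Theorem 1 show that a large constant $\eta_2$ removes all noise under either link. By Theorem 4, a cap of $(1+\gamma)k_c$ has no effect on the probit path. The customary screening size $n/\log n$ is thus too generous a cap when $\eta_1<\eta_c$ and $\kappa>1+h$. All proofs are in Appendix A.

## 4. Discussion

Logit and probit models are usually treated as interchangeable. For STEPWISE with ordinary BIC in the forward stage and $\kappa>3/2$, they give opposite results. On pure noise with a large $\eta_2$, logistic STEPWISE returns the null model. Probit STEPWISE returns a perfect classifier in which every selected variable appears overwhelmingly significant.

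The results have limitations. First, they are asymptotic, and the constant $\varepsilon$ in Theorem 2 is extremely small. They do not say that logistic forward selection avoids separation at practical sample sizes. Second, Theorem 5(i) concerns false positives. We have not proved that true variables outside $F_0$ survive the backward stage, although they enter first (Lemma A4). Finally, correlated or non-Gaussian predictors, superpolynomial $p$ and the probit boundary case $\eta_1=\eta_c$ remain open.

## Appendix A. Proofs of Main Theorems

Constants $c,C>0$ may change from line to line. The norm $\|\cdot\|$ is the Euclidean or operator norm, and $x_T$ is the matrix with columns $x_j$, $j\in T$. Given the outcomes and the variables in $\mathcal M_0$, the noise columns $x_j$ are independent $N(0,I_n)$ vectors.

Let $a=-\rho'>0$ and $w=\rho''$. For both links, $0<w\le1$ and $\rho'''$ is bounded. For the logit link, $a(t)=1/(1+e^t)$ and $w=a(1-a)$. For the probit link, $a=\Phi'/\Phi$ and $w(t)=a(t)^2+ta(t)$.

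Almost surely, any $|S|$ rows of $x_S$ are linearly independent when $|S|\le q$. A nonzero nonnegative vector of $V_S$ can then be perturbed to a positive one. Hence, if $S$ is not separable, $f$ has a unique minimizer $z_S$ on $V_S$, and $f_S\ge\log2$. Write
$$a_S=(a(z_{S,i}))_{i\le n},\qquad A_S=\|a_S\|^2,\qquad W_S=\sum_iw(z_{S,i}).$$
The score equations say that $a_S\perp V_S$, so $\langle a_S,z_S\rangle=0$. With $\psi(t)=\rho(t)+ta(t)$, this gives
$$f_S=\sum_i\psi(z_{S,i}),\qquad\text{and, for the probit link,}\qquad A_S=W_S. \tag{A1}$$
For both links, $A_S\le n$, $\psi\le\log2$ and $\limsup_{|t|\to\infty}\psi(t)\le0$. For nonseparable $S'\subseteq S$, the score equations and $w\le1$ give
$$f_{S'}-f_S=\sum_i\big\{\rho(z_{S',i})-\rho(z_{S,i})-\rho'(z_{S,i})(z_{S',i}-z_{S,i})\big\}\ge\tfrac12\|a_{S'}-a_S\|^2. \tag{A2}$$

For the logit link, $\psi=H(a)$, where $H$ is the binary entropy. Since $\min(a,1-a)\le2w$, concavity gives $f_S\le nH(2W_S/n)$. Therefore, for $l\ge1$,
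$$f_S\ge\tfrac12he^{-l}n\quad\Longrightarrow\quad \|a_S\|_1\ge W_S\ge c\,e^{-l}n/l, \tag{A3}$$
where $c$ depends only on $h$.

**Proof of Theorem 1.** Work on the events of Lemma A1. Let $f_S\ge\varepsilon n$, $S'=S\cap\mathcal M_0$ and $T=S\setminus\mathcal M_0\ne\emptyset$. Write $z_S=\zeta+x_Tb$ with $\zeta\in V_{S'}$.

By (A1), there is $R=R(\varepsilon)$ such that $|z_{S,i}|\le R$ for at least $\varepsilon n/2$ indices. By Lemma A1(ii), at least $\varepsilon n/4$ of these satisfy $|z_{S',i}-z_{S,i}|\ge c\|b\|$. As $w$ is bounded below on $[-R-1,R+1]$, the equality in (A2) yields
$$n\ge f_{S'}-f_S\ge cn\min(\|b\|^2,\|b\|).$$
In particular, $\|b\|\le C$. On the other hand, convexity and Lemma A1(i) give
$$f_{S'}-f_S\le\langle a_{S'},x_Tb\rangle\le C\|b\|\sqrt{|T|\,n\log n}.$$
Together these imply
$$n\|b\|^2\le C|T|\log n,\qquad f_{S'}-f_S\le C|T|\log n. \tag{A4}$$
Some $j\in T$ thus has $nb_j^2\le C\log n$. Since $a_S\perp x_j$,
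$$f_{S\setminus\{j\}}\le f(z_S-b_jx_j)\le f_S+b_j^2\|x_j\|^2/2\le f_S+C\log n .$$
For $\eta_2\ge2C$, the backward stage cannot stop at $S$. Deletions preserve $f_S\ge\varepsilon n$, so the stage continues as long as a noise variable remains. □

**Proof of Theorem 2.** By Lemma A4, we may start the forward stage at $S_0=\mathcal M_0$. Denote the successive models by $S_j$, and abbreviate their quantities as $f_j,a_j,A_j,W_j$. W.h.p., $f_0\ge nh/2$. Put $u_j=a_j/\|a_j\|$. Let $\xi_j$ be the column added at step $j$, with its sign chosen so that $\langle u_{j-1},\xi_j\rangle\ge0$.

For a fixed integer $N$, let $\Omega_N$ be the event that the forward stage reaches a model with $f_j\le e^{-N}f_0$, and let $\tau$ be the first such $j$. We show that $P(\Omega_N)\to0$ for a large $N$ depending only on $\kappa$ and $\boldsymbol\beta_*$.

Set $k_0=0$, $k_N=\tau$, and $k_l=\max\{j:f_j>e^{-l}f_0\}$ for $1\le l<N$. The steps $k_{l-1}<j\le k_l$ form *epoch* $l$. Subscripts $l$ and $>l$ on a matrix or a coefficient vector restrict it to epoch $l$ and to the later epochs, respectively. Write $\operatorname{fr}\{\cdot\}$ for the fraction of indices $i\le n$ with a given property.

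Lemma A5 shows that w.h.p., on $\Omega_N$, the matrix $\Xi=(\xi_1,\dots,\xi_\tau)$ equals $G+D+E$ with the following properties, where $C$ does not depend on $N$ or $\eta_1$.

(a) $\|E\|_F^2\le e^{-N}n$ and $\|D_l\|_F^2\le Ce^{-l}n$. Each row of $D_l$ has squared norm at most $Cl$.

(b) $\|G_{>l}^{\mathrm T}u_{k_l}\|^2\le e^{-N}n$ for $1\le l<N$.

(c) For $0\le l<N$ and all $v\in V_{S_{k_l}}$, $b\in\mathbb R^\tau$ and $t,t'\in\mathbb R$,
$$\operatorname{fr}\{v_i\le t,\ (G_{>l}b_{>l})_i\le-t'\|b_{>l}\|\}\ge\Phi(-t')\operatorname{fr}\{v_i\le t\}-e^{-N}.$$

We derive a contradiction from (a)–(c) and Lemma A1. Choose $\hat z=\zeta+\Xi\hat b$ with $\zeta\in V_{\mathcal M_0}$ and $f(\hat z)\le e^{-N}n$. Since $\rho$ is 1-Lipschitz,
$$nh/2\le f(\zeta)\le e^{-N}n+Cn\|\hat b\|,$$
so $\|\hat b\|\ge c$ for large $N$. Put $z=\hat z/\|\hat b\|$, $b=\hat b/\|\hat b\|$ and $\sigma_l=\|b_{>l}\|$. As $\rho(t)\ge\max(\log2,-t)$ for $t\le0$,
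$$\operatorname{fr}\{z_i\le0\}\le2e^{-N},\qquad \sum_i(-z_i)_+\le Ce^{-N}n. \tag{A5}$$
Fix a small $\omega>0$, to be specified in Step 3.

*Step 1: there is $\pi=\pi(\omega)>0$ such that $\operatorname{fr}\{z_i\le\omega\}\ge\pi$ for all large $N$.* For $1\le l<N$, let $\alpha=a_{k_l}$. Then $\langle\alpha,z\rangle=\langle\alpha,\Xi_{>l}b_{>l}\rangle$ by the score equations, and $\|\alpha\|^2\le\|\alpha\|_1$. By (a), (b) and (A3),
$$\frac{\langle\alpha,z\rangle}{\|\alpha\|_1}\le C\sqrt l\,B_l,\qquad B_l=e^{-(N-l)/2}+\sum_{l'>l}e^{-(l'-l)/2}\|b_{l'}\|.$$
Young's convolution inequality gives $\sum_lB_l^2\le C$. Since $\sum1/l$ diverges, there is $l_1=l_1(\omega)$ such that, if $N>l_1$, the ratio above is at most $\omega/2$ for some $l\le l_1$. For that $l$, using $0\le\alpha_i\le1$ and (A5),
$$\frac\omega2\|\alpha\|_1\le\sum_i\alpha_i(\omega-z_i)\le\omega n\operatorname{fr}\{z_i\le\omega\}+Ce^{-N}n .$$
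The claim follows from $\|\alpha\|_1\ge ce^{-l_1}n/l_1$.

*Step 2: there is $l_2=l_2(\omega)$ such that $\sigma_l\le\omega/\sqrt l$ for $l_2\le l<N$.* Suppose $\sigma_l>\omega/\sqrt l$, and let $v=z-\Xi_{>l}b_{>l}\in V_{S_{k_l}}$. Since $\|\Xi\|\le C\sqrt n$, Step 1 and Markov's inequality give $R=R(\omega)$ with
$$\operatorname{fr}\{v_i\le\omega+R\sigma_l\}\ge\pi/2 .$$
Apply (c) with $t=\omega+R\sigma_l$ and $t'=\sqrt l+R+1$. The indices counted there satisfy $v_i+(G_{>l}b_{>l})_i\le-\sigma_l$. By (a), at most a fraction $Ce^{-l}$ of the entries of $(D+E)_{>l}b_{>l}$ exceed $\sigma_l$. Thus (A5) forces
$$(\pi/2)\,\Phi(-\sqrt l-R-1)\le Ce^{-l}.$$
The left side is $\exp\{-l/2-O(\sqrt l)\}$, so this is impossible for large $l$.

*Step 3: too many observations are misclassified.* For $l_2\le r<N$, Step 2 and the Cauchy–Schwarz inequality give $\sum_{r<l\le2r}\sqrt l\,\|b_l\|\le\omega\sqrt{2r}$. Summing over $r=l_2,2l_2,4l_2,\dots$ and using the row bound in (a),
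$$\|Db\|_\infty\le C\sum_l\sqrt l\,\|b_l\|\le C_1(l_2+\omega\sqrt N),$$
where $C_1$ does not depend on $\omega$ or $N$. Take $\omega=1/C_1$.

Apply (c) with $l=0$, $v=\zeta/\|\hat b\|$, $t=0$ and $t'=\sqrt N+C_1l_2+1$. By Lemma A1(iii), $\operatorname{fr}\{v_i\le0\}\ge c_0$. By (a), $\operatorname{fr}\{(Eb)_i>1\}\le e^{-N}$. Hence (A5) gives
$$c_0\,\Phi(-\sqrt N-C_1l_2-1)\le4e^{-N},$$
which is false for large $N$. This proves the first assertion, with $\varepsilon=he^{-N}/2$.

Now let $\eta_1<\eta_c$. By Lemma A4, $A_0/n$ and $W_0/n$ have the same positive limit. While $f_0-f_j\le\gamma n$, (A2) shows that $|A_j-A_0|+|W_j-W_0|\le C\sqrt\gamma\,n$. For a small enough $\gamma$, Lemma A3 then provides a gain larger than $\lambda_1$. The stage therefore continues until $f_0-f_j>\gamma n$, which takes at least $\gamma n/(2L)$ steps by Lemma A2. □

**Proof of Theorem 3.** Suppose $0<f_S\le n^{1-\delta}$. By Lemma A2, we may assume $|S|\ge(1-o(1))k_c$.

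The Mills ratio asymptotics give $a(t)\le C(1+t_+)\rho(t)$ and $\psi(t)\le Cw(t)$ on $\mathbb R$. Also $a(t)\le n^{-2}$ for $t>2\sqrt{\log n}$. Using (A1) and $f_S\ge\log2$, we obtain
$$\|a_S\|_1\le Cf_S\sqrt{\log n},\qquad \|a_S\|^2=W_S\ge cf_S .$$
Let $\Gamma$ be the $k\times n$ matrix of the unsigned Gaussian predictors in $S$, where $k=|S|-1$. The unit vector with entries $(2Y_i-1)a_{S,i}/\|a_S\|$ lies in its kernel. On the event of Lemma A1(i), the following event, which depends on the predictors only, therefore occurs:
$$\mathcal E_S=\big\{\|\Gamma\|\le C\sqrt n,\ \text{and }\Gamma v=0\text{ for some unit }v\text{ with }\|v\|_1^2\le n^{1-\delta}\log^2n\big\}.$$

We bound its probability by a net argument of Kashin type [18]. Let $d=\lceil n/\log^2n\rceil$ and $r=n^{-\delta/2}\log^2n$. Keeping the $d$ largest entries of $v$ in absolute value changes it by at most $\|v\|_1/\sqrt d\le r$. The $d$-sparse vectors of the unit ball have an $r$-net of size at most $(3n/r)^d=e^{o(n)}$. On $\mathcal E_S$, some net point $v'$ has $\|v'\|\ge1/2$ and $\|\Gamma v'\|\le2Cr\sqrt n$. For a fixed such $v'$, this has probability at most $(C'r\sqrt{n/k})^k$. Thus
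$$P(\mathcal E_S)\le\exp\Big\{-\frac\delta2k\log n+o(n)\Big\}\le\exp\Big\{-\frac{\delta nh}{2(\kappa-1)}+o(n)\Big\}.$$

W.h.p., the quantity $f_*$ of Lemma A2 is at least $nh-n^{2/3}$. Apply (A6) with $t=nh-n^{2/3}-n^{1-\delta}$ and sum over $S$ using (A7). The total is at most
$$\exp\Big\{nh\Big(\frac{\delta}{4\kappa}-\frac{\delta}{2(\kappa-1)}\Big)+o(n)\Big\}\to0 .\qquad\square$$

**Proof of Theorem 4.** By Lemma A4, after a bounded number of steps the model is $\mathcal M_0$, with $f_{\mathcal M_0}=nh+o(n)$.

Let $\eta_1<\eta_c$, so that $\kappa>3/2$. Apply Theorem 3 with $\delta=0.05$, and put $\theta=\delta/(4\kappa)$. Whenever the current model $S$ is nonseparable and $|S|\le(1+\theta)k_c$, we have $A_S=W_S\ge cf_S\ge n^{0.9}$. For any small fixed $\gamma>0$, Lemma A3 then gives a gain of at least $(1-\gamma)L-1>\lambda_1$. Taking $2\gamma<\theta$, we see that the stage reaches a separable model within $(1+2\gamma)k_c$ steps, and it stops there. Lemma A2 gives the matching lower bound on $k^*$.

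If $\eta_1>\eta_c$, Lemma A2 gives
$$(k^*-O(1))\lambda_1\le f_{\mathcal M_0}-f_{F_{k^*}}\le k^*L+o(n).$$
Since $\lim\lambda_1/L>1$, it follows that $k^*L=o(n)$, and both claims follow. □

**Proof of Theorem 5.** Part (i) follows from Theorem 1, together with Theorem 2 or Theorem 4.

For (ii), Theorem 4 shows that $F_{k^*}$ is separable and has size $(1+o(1))k_c$. By Theorem 3 with $\delta/2$ in place of $\delta$, each of its submodels has $f_S=0$ or $f_S>n^{1-\delta/2}\ge\lambda_2$. Every accepted deletion therefore leads to another separable model. So $\hat{\mathcal M}$ is separable, and $|\hat{\mathcal M}|\ge(1-o(1))k_c$ by Lemma A2. At termination, every further deletion gives $f_S>0$, and hence $f_S>n^{1-\delta/2}$. □

### Additional Lemmas and Proofs

Besides standard Gaussian tail bounds, we use three facts about a class of sets of VC dimension at most $d$ [19,20].

- It cuts at most $(en/d)^d$ subsets out of $n\ge d$ points (Sauer's lemma).
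- For at most $n$ i.i.d. points, the probability that the count in some set deviates from its mean by more than $\gamma n$ is at most $8(en/d)^de^{-\gamma^2n/32}$ (the VC inequality).
- For $\pi\le1/2$, an i.i.d. sample of size $C\pi^{-1}\{d\log(1/\pi)+t\}$ meets every set of probability at least $\pi$, with probability at least $1-e^{-t}$ (the $\varepsilon$-net theorem).

**Lemma A1.** *The following hold w.h.p.*

*(i) $\|x_S\|\le C\sqrt n$ for all index sets with $|S|\le q$, and $\max_j\|x_j\|_\infty\le C\sqrt{\log n}$. Moreover, $|\langle a_S,x_j\rangle|\le C\sqrt{n\log n}$ for all models $S\subseteq\mathcal M_0$ and all noise variables $j$.*

*(ii) For each fixed $\gamma\in(0,1)$ there is $c>0$ with the following property. For all sets $T$ of at most $q$ noise variables, all $\zeta\in V_{\mathcal M_0}$ and all $b$, fewer than $\gamma n$ entries of $\zeta+x_Tb$ are smaller than $c\|b\|$ in absolute value.*

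*(iii) Every $\zeta\in V_{\mathcal M_0}$ has at least $c_0n$ nonpositive entries, where $c_0>0$ depends only on $\boldsymbol\beta_*$.*

**Proof.** Any fixed linear predictor has a nonpositive signed value with probability at least
$$2c_0:=E\min\{\mu(\mathbf X^{\mathrm T}\boldsymbol\beta_*),\,1-\mu(\mathbf X^{\mathrm T}\boldsymbol\beta_*)\}.$$
The VC inequality gives (iii), which also shows that $\mathcal M_0$ is not separable.

Part (i) follows from Gaussian tail bounds and union bounds. There are $e^{O(n)}$ sets of size at most $q$, and for $S\subseteq\mathcal M_0$ the vector $a_S$ is independent of the noise columns, with $A_S\le n$.

For (ii), fix $T$ and a set $I$ of $\lceil\gamma n\rceil$ rows. Let $\Pi$ be the projection of $\mathbb R^I$ onto the orthogonal complement of the restriction of $V_{\mathcal M_0}$. Its rank is at least $\gamma n/2$. If the claim fails on $I$, then by (i) some point $b'$ of a $c$-net of the unit sphere satisfies $\|\Pi(x_Tb')_I\|\le Cc\sqrt n$. Each net point does so with probability at most $(C'c/\sqrt\gamma)^{\gamma n/2}$. There are $e^{o(n)}$ net points and $e^{O(n)}$ pairs $(T,I)$, so a small $c$ suffices. □

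**Lemma A2.** *Let $f_*=-\sum_i\log P(Y_i\mid\mathbf X_i)$, so that $f_*=nh+O_P(\sqrt n)$. Uniformly over fixed models with $|S|\le q$, real $t$ and events $\mathcal E$ determined by the predictors,*
$$P(\mathcal E,\ f_S\le f_*-t)\le P(\mathcal E)\,e^{-t+o(n)}. \tag{A6}$$
*Consequently, w.h.p., $f_S\ge nh-|S|L-o(n)$ for all models with $|S|\le q$.*

**Proof.** Given the predictors, $P(f_S\le f_*-t)\le e^{-t}\sum_ye^{-f_S(y)}$, where the sum over $y\in\{0,1\}^n$ is the Shtarkov sum [21].

Divide $[0,1]$ into $J=\lceil\log n\rceil$ equal intervals, and group the coefficient vectors by the intervals containing their $n$ fitted probabilities. The groups are determined by fewer than $nJ$ hyperplanes in $\mathbb R^S$, so there are at most $(enJ/q)^q=e^{o(n)}$ of them. In a group with left endpoints $\pi_i$, the likelihood of $y$ is at most $\prod_i(\pi_i+1/J)^{y_i}(1-\pi_i)^{1-y_i}$. This sums over $y$ to $(1+1/J)^n=e^{o(n)}$, which proves (A6).

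The last claim follows by a union bound, because for $k\le q$,
$$\binom pk\le\exp\{kL+k\log(en/k)\}=e^{kL+o(n)}. \tag{A7}$$
□

**Lemma A3.** *Fix $\gamma\in(0,1)$. W.h.p., every nonseparable model with $|S|\le q$ and $W_S\ge n^{0.9}$ satisfies*
$$\max_j\,(f_S-f_{S\cup\{j\}})\ge(1-\gamma)L\,A_S/W_S-1 .$$

**Proof.** Let $\gamma'=\gamma/3$ and $t=(1-\gamma')\sqrt{2L}$. Consider the sets
$$\Big\{x\in\mathbb R^n:\ \langle u,x\rangle\ge t,\ \ \sum_iw_ix_i^2\le(1+\gamma')\sum_iw_i\Big\},$$
where $\|u\|=1$, $w_i\in[0,1]$ and $\sum_iw_i\ge n^{0.9}$. Each has Gaussian measure at least
$$\Phi(-t)-\exp(-cn^{0.9})\ge e^{-(1-\gamma')L}.$$
They are intersections of two halfspaces in the coordinates $(x_i,x_i^2)_{i\le n}$, so their VC dimension is $O(n)$. Since $pe^{-(1-\gamma')L}=ne^{\gamma'L}\gg n\log n$, the $\varepsilon$-net theorem shows that w.h.p. every such set contains a noise column.

Take such a column $x_j$ for $u=a_S/\|a_S\|$ and $w_i=w(z_{S,i})$. Let $b=t\sqrt{A_S}/\{(1+\gamma')W_S\}$, so that $b\le tn^{-0.4}$. Taylor's formula gives
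$$f_S-f(z_S+bx_j)\ge\frac{t^2A_S}{2(1+\gamma')W_S}-Cnb^3\|x_j\|_\infty^3 .$$
The last term is $o(1)$ by Lemma A1(i). □

**Lemma A4.** *W.h.p., the first $|\mathcal M_0\setminus F_0|$ forward steps add exactly the variables of $\mathcal M_0\setminus F_0$, and $f_{\mathcal M_0}=nh+o(n)$. For the logit link, $A_{\mathcal M_0}/n$ and $W_{\mathcal M_0}/n$ both converge in probability to $E\operatorname{Var}(Y\mid\mathbf X)>0$.*

**Proof.** The limits follow from consistency of maximum likelihood in fixed dimension. Likewise, for a model $S\subsetneq\mathcal M_0$, which is misspecified, $f_S/n$ converges to a limit larger than $h$. By convexity,
$$cn\le f_S-f_*\le\sum_{j\in\mathcal M\setminus S}\beta_{*j}\langle a_S,x_j\rangle .$$
Hence some $j\in\mathcal M\setminus S$ gains at least $\langle a_S,x_j\rangle^2/(2\|x_j\|^2)\ge c'n$. A noise variable $j$ has $f_{S\cup\{j\}}\ge nh/2$ by Lemma A2, so it gains only $O(\log n)$ by (A4). □

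**Lemma A5.** *In the notation of the proof of Theorem 2, for each fixed $N$, w.h.p. on $\Omega_N$ there is a decomposition $\Xi=G+D+E$ satisfying (a)–(c).*

**Proof.** Condition on the outcomes and the variables in $\mathcal M_0$, and put $m=\sqrt{2L}$. Constants $c_N,C_N$ may depend on $N$. For $j<\tau$, (A3) gives $W_j\ge c_Nn$, and hence $A_j\ge W_j^2/n\ge c_N^2n$.

We analyze fixed candidate paths and then take union bounds. Along a fixed sequence of distinct signed noise variables, the $\xi_j$ are independent $N(0,I_n)$ vectors, and the fit at $S_{j-1}$ depends only on the earlier ones. At separable models, let $u_j$ be a fixed unit vector. There are at most $e^{Cn}$ sequences whose models have size at most $q$.

*Step 1: the selected columns are aligned with the residuals.* Let $w_i=w(z_{S_{j-1},i})$, and let $\Delta$ be diagonal with entries $w_i^{1/2}\,1\{w_i\ge n^{-0.1}\}$. Let $\nu$ be the projection of $\Delta\xi_j$ onto $(\Delta V_{S_{j-1}})^\perp$. Call step $j$ *regular* if $S_{j-1}$ is separable, or if
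$$\|\nu\|_\infty\le\log n,\qquad\|\nu\|^2\ge W_{j-1}-3q,\qquad|\langle u_{j-1},\xi_j\rangle|\le\log n .$$
Along a fixed sequence and given the past, $\nu$ is centered Gaussian with covariance at most $I_n$, and $E\|\nu\|^2\ge W_{j-1}-n^{0.9}-q$. A step is thus irregular with conditional probability at most $e^{-c\log^2n}$. The probability of at least $n/\log^{3/2}n$ irregular steps is at most $2^qe^{-cn\sqrt{\log n}}$. By the union bound, w.h.p. the actual path has $o(n/L)$ irregular steps.

At a regular step $j\le\tau$, put
$$t=\langle a_{j-1},\xi_j\rangle/\|\nu\|^2,\qquad \alpha=a_{j-1}-t\Delta\nu .$$
Since $\Delta\nu\perp V_{S_{j-1}}$ and $\langle\Delta\nu,\xi_j\rangle=\|\nu\|^2$, we have $\alpha\perp V_{S_j}$. Also $|t(\Delta\nu)_i|\le C_Nw_in^{-0.45}\log^2n=o(w_i)$ uniformly in $i$, so $\alpha\in(0,1)^n$. Fenchel's inequality $\rho(s)\ge H(\alpha_i)-\alpha_is$ now gives $f_j\ge\sum_iH(\alpha_i)$.

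Expand this sum around $a_{j-1}$, where $H'=z_{S_{j-1},i}$ and $H''=-1/w_i$. The linear term vanishes because $\Delta\nu\perp z_{S_{j-1}}$. We obtain
$$f_{j-1}-f_j\le(1+o(1))\frac{t^2\|\nu\|^2}{2}\le(1+o(1))\frac{A_{j-1}}{2W_{j-1}}\langle u_{j-1},\xi_j\rangle^2. \tag{A8}$$
The selected column maximizes the gain. Comparing (A8) with Lemma A3, with $\gamma\to0$ slowly, gives $\langle u_{j-1},\xi_j\rangle\ge(1-o(1))m$ at regular steps. The inner product is nonnegative at all steps, and $\tau m^2=O(n)$. Therefore
$$m\sum_{j\le\tau}\big(m-\langle u_{j-1},\xi_j\rangle\big)_+=o(n). \tag{A9}$$

*Step 2: the residual may be frozen on blocks.* Fix a small $\delta>0$. Cut $\{1,\dots,\tau\}$ into blocks after each $k_l$ and after each multiple of $\lceil\delta^2n/L\rceil$. The number of blocks is at most a constant $J=J(\delta,N)$. If $j$ lies in the block beginning with step $k+1$, put $\bar u_j=u_k$ and $d_j=u_{j-1}-\bar u_j$. By (A2), $\|d_j\|^2\le C_N(f_k-f_{j-1})/n$. Summing over blocks,
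$$m^2\sum_j\|d_j\|^2\le C_N\delta^2n. \tag{A10}$$

For a fixed sequence with fixed cuts, $d_j$ is determined by the past. Hence $\exp\{s\sum_j\langle d_j,\xi_j\rangle-s^2\sum_j\|d_j\|^2/2\}$ has mean one. Take $s=\pm m/\delta$. By Markov's inequality and a union bound, w.h.p. the exponent is at most $Cn$ for all sequences and all cuts. With (A10), this gives
$$m\Big|\sum_j\langle d_j,\xi_j\rangle\Big|\le C_N\delta n. \tag{A11}$$
By (A9) and (A11), the actual path satisfies
$$\Lambda:=m\sum_{j\le\tau}\langle\bar u_j,\xi_j\rangle-\tau L\ \ge\ \tau L-C_N\delta n. \tag{A12}$$

*Step 3: change of measure.* A *history* records the signed variables in each block, without their order within the block, and records which cuts are the $k_l$. By (A7), the number of histories of length $\tau$ is at most
$$\binom p\tau(2J)^\tau(J+1)^N=e^{\tau L+o(n)}.$$
Let $G$ have columns $\xi_j-m\bar u_j$. Neither $\Lambda$ nor the validity of (b) and (c) depends on the order within blocks.

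For a fixed history, $\bar u_j$ depends only on earlier blocks. Thus $e^\Lambda$ is the density of a law $Q$ under which the columns of $G$ in each block are i.i.d. $N(0,I_n)$ and independent of the earlier blocks. For any event $\mathcal B$,
$$P(\mathcal B,\ \Lambda\ge\tau L-C_N\delta n)\le e^{-\tau L+C_N\delta n}\,Q(\mathcal B). \tag{A13}$$

Under $Q$, condition on the first $k_l$ columns. The quantity in (b) is chi-squared with at most $q=o(n)$ degrees of freedom. In (c), there are $e^{o(n)}$ possible index sets $\{i:v_i\le t\}$ by Sauer's lemma. On each of them, the VC inequality for halfspaces applies to the i.i.d. rows of $G_{>l}$. Hence (b) or (c) fails with $Q$-probability at most $e^{-c_Nn+o(n)}$, where $c_N$ does not depend on $\delta$.

Choose $\delta$ with $C_N\delta<c_N/2$ and sum (A13) over all histories. In view of (A12), the actual path satisfies (b) and (c) w.h.p.

Markov's inequality and the same count also give $\Lambda\le\tau L+\delta n$ w.h.p. Together with (A9) and (A11), this shows that $\langle u_{j-1},\xi_j\rangle>2m$ for at most $C_N\delta n/L$ steps.

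*Step 4: the decomposition.* Call a step *good* if it is regular and $\langle u_{j-1},\xi_j\rangle\le2m$. Let $D$ have column $mu_{j-1}$ at good steps and zero otherwise, and put $E=\Xi-G-D$. The columns of $E$ are $-md_j$ at good steps and $m\bar u_j$ at the others. So $\|E\|_F^2\le C_N\delta n\le e^{-N}n$ for small $\delta$.

Each step gains at least $\lambda_1\ge\frac12\log n$. Epoch $l$ therefore has at most $1+e^{1-l}n/\lambda_1\le Ce^{-l}n/L$ steps, which gives $\|D_l\|_F^2\le Ce^{-l}n$.

At a good step in epoch $l$, (A8) yields $\lambda_1\le5LA_{j-1}/W_{j-1}$. Since $f_{j-1}>e^{-l}f_0$, (A3) then gives $A_{j-1}\ge ce^{-l}n/l$. Logistic residuals are at most one, so every squared entry of that column of $D$ is at most $m^2/A_{j-1}\le CLle^l/n$. Summing over the epoch bounds each squared row norm of $D_l$ by $Cl$. The constants in these bounds on $D_l$ depend only on $\kappa$ and $h$, which proves (a). □
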